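# The Price of Long-Run Coverage Under Delayed Feedback: Two Thresholds at Large Delay-to-Memory Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

With feedback delayed by $\tau$ steps and step size $\gamma$, Adaptive Conformal Inference (ACI) keeps the cumulative coverage error below a constant $B$ of order $\tau+\tau/\gamma$ on every data sequence. We determine how small $B$ can be, for any method, at a given cost in efficiency. Efficiency is measured by a bounded, locally quadratic loss, such as the interval score of bounded residuals. It is evaluated on a stationary, geometrically $\beta$-mixing process with memory length $L$, whose oracle coverage errors have long-run variance $\sigma^2\asymp L$.

For $B=O(\tau)$ and a growing delay-to-memory ratio $r=\tau/L$, there are two thresholds. The smallest long-run excess loss is bounded away from zero when $B/\tau$ is fixed below $1/2$, and has order $r^{-1/2}$ at $B=\tau/2$. It falls to $r^{-1+o(1)}$ at $B^\star=\tau/2+\sigma\sqrt{\tau\log r}$. Once $B-B^\star$ is at least of order $\sigma\sqrt{\tau\log r}$, it is asymptotic to an explicit multiple of $\sigma^4/(B-B^\star)^2$. The lower bounds hold even when the residual law is known. The matching method uses the marginal quantiles, $\sigma^2$ and $L$. For $B=b\tau$ with fixed $b>1/2$, the optimum has order $r^{-2}$, while the excess loss of $\tau$-delayed ACI with exact quantiles stays bounded away from zero.

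## 1 Introduction

Online conformal methods promise that the fraction of missed outcomes approaches a target $\alpha$ whatever the data do. For ACI (Gibbs and Candès, 2021), the promise is quantitative: the number of misses up to time $T$ never differs from $\alpha T$ by more than a constant $B$. The corrections that enforce this bound perturb the prediction sets even when the data are stationary.

A forecast lead time makes the promise harder to keep, because $\tau$ sets are always awaiting their outcomes. El Halabi and Brandt (2026) analyze $\tau$-delayed ACI ($\tau$-DACI) as $\tau$ interleaved copies of ACI. With initial levels $\alpha$, their long-run bound has

$$B=\tau+\frac{\tau\max\{\alpha,1-\alpha\}}{\gamma}.\tag{1}$$

They also propose the ratio $r=\tau/L$ of delay to residual memory, and use simulations to study how well it predicts the interval score.

How far can (1) be improved? Alternating between the whole space and the empty set achieves $B=1$, so the question has content only when efficiency is counted. We answer it for large $r$, where the ratio turns out to set the exchange rate between the coverage bound and efficiency.

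**Related work:** Multi-step versions of ACI were given by Hallberg Szabadváry (2024) and Wang and Hyndman (2024). The latter prove bounds in which the delay enters additively, such as $B=\tau+O(1/\gamma)$ for quantile tracking with bounded scores. Wang and Simeone (2026) treat delayed feedback when only some pending outcomes can be tracked. Without delay, Zaffran et al. (2022) show that ACI with exact quantiles loses efficiency linearly in $\gamma$ on exchangeable data.

The closest results concern the cost of pathwise coverage with immediate feedback and i.i.d. data. Gui, Barber and Ma (2026) find the optimal order of disagreement with an oracle, and attain it by issuing the full or empty set when necessary. Liu (2026) finds the optimal orders of excess set size under a one-sided quota. Liang, Ren and Chen (2026) characterize the achievable exponents for long-run and training-conditional error. Where their constraint binds, the mean squared coverage error is the inverse square of the permitted cumulative error. A similar law appears in queueing control (Berry and Gallager, 2002). Both of our thresholds come from pending outcomes, so neither arises in these settings.

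Our method borrows three ideas. It forecasts the effect of pending decisions, as in the predictor of Smith (1957). Its safeguard is a delayed version of the truncation of Gui, Barber and Ma. Its feedback function is a tangent, a shape used for error integration by Angelopoulos, Candès and Tibshirani (2023). The tangent and the constant $\pi^2/4$ are classical in problems of confinement to an interval (Knight, 1969; Bickel, 1981). What we add is the width of the interval that remains under delay, and the cost when none remains.

**Contributions:** Under the assumptions of Section 3, with $B=O(\tau)$ and $r\to\infty$, we prove the following.

1. **Lower bounds for every method:** We bound from below the excess loss of any randomized method with a pathwise guarantee $B$. The bounds change form at $\tau/2$ and at $\tau/2+\sigma\sqrt{\tau\log r}$.

2. **A method that matches them:** Given the marginal quantiles, $\sigma^2$ and $L$, one procedure attains the optimal order up to the first threshold, the optimal exponent between the thresholds, and the optimal constant beyond the second. At $B=b\tau$ with fixed $b>1/2$, its excess loss is smaller than that of $\tau$-DACI with exact quantiles by a factor of order $r^2$.

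## 2 Forecasting Setup

We work directly with residuals $Y_t\in\mathcal Y\subseteq\mathbb R$. A *method* issues sets $I_t$, $t\ge1$, from a menu $\mathcal I$ of subsets of $\mathcal Y$. The set $I_{t+\tau}$ is chosen at time $t$, as a measurable function of $(Y_i)_{i\le t}$ and an independent random seed. Let $\mathcal F_t$ denote this information, and put

$$\mathrm{err}_t=\mathbf 1\{Y_t\notin I_t\},\qquad S_T=\sum_{t=1}^T(\mathrm{err}_t-\alpha).$$

A method is *$B$-valid* if $|S_T|\le B$ for every $T$, every seed and every sequence in $\mathcal Y$. This is the type of guarantee in (1). We call $\mathcal Y$ and $\emptyset$ the *vacuous* sets.

## 3 Evaluation Metric and Residual Processes

Efficiency is evaluated with a loss $\ell(I,y)$ on a stationary process $(Y_t)_{t\in\mathbb Z}$ with marginal law $F$. Write $m(I)=1-F(I)$. The menu contains a measurable family $I(a)$, $a\in[0,1]$, with $m(I(a))=a$, $I(0)=\mathcal Y$ and $I(1)=\emptyset$. The oracle set is $I^*=I(\alpha)$. Define

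$$u(I)=m(I)-\alpha,\qquad d(I)=F(I\triangle I^*),\qquad c(I)=\mathbb E\,\ell(I,Y_0)-\mathbb E\,\ell(I^*,Y_0),$$

so that $|u|\le d$. The *excess loss* of a method and the *price* of a guarantee are

$$\mathcal E=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[\ell(I_t,Y_t)-\ell(I^*,Y_t)\big],\qquad \Pi(B)=\inf_{B\text{-valid methods}}\mathcal E .$$

Methods in the infimum may depend on the law of the process.

**Assumptions:** Fix $\alpha\in(0,1)$ and $K\ge1$. Let $\beta(k)$ be the total variation distance between the joint law of $((Y_i)_{i\le0},(Y_i)_{i\ge k})$ and the product of its two marginals.

- **(A1) Memory length:** For some $L\ge1$, $\beta(k)\le Ke^{-k/L}$ for all $k\ge1$.

- **(A2) The memory appears in the coverage errors:**
$$\sigma^2:=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(\mathbf 1\{Y_0\notin I^*\},\mathbf 1\{Y_k\notin I^*\}\big)\ge L/K.$$

- **(A3) Bounded, locally quadratic loss:** We have $0\le\ell\le K$. For some $\kappa\in[1/K,K]$, all $I\in\mathcal I$ and all $a\in[0,1]$,
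$$c(I)\ge\max\{d(I)^2/K,\ \kappa u(I)^2-Kd(I)^3\},\qquad c(I(a))\le\kappa(a-\alpha)^2+K|a-\alpha|^3 .$$

Together, (A1) and (A2) give $\sigma^2\asymp L$.

**Losses:** Appendix B verifies (A3) in two cases.

- *Interval score.* Here $\mathcal Y$ is a compact interval, $F$ has a positive Lipschitz density, and $\mathcal I$ contains all subintervals.
- *Squared coverage error.* Here $F$ is any continuous law, $\mathcal I$ consists of the equal-tailed intervals $I(a)$, and the loss is $(a-\alpha)^2$.

**Processes:** Appendix B also verifies (A1) and (A2), with $K$ independent of $L\ge1$, for these families:

- i.i.d. residuals, with $L=1$;
- Gaussian AR(1) residuals and their strictly increasing transforms, with $L=-1/\log\varphi$;
- two-state Markov switching, with $L=-1/\log\lambda_2$, provided that $I^*$ has different coverage in the two regimes.

All asymptotic statements concern sequences of problems with $\alpha$ and $K$ fixed and $r=\tau/L\to\infty$. The memory $L$ may stay bounded or grow at any rate.

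## 4 Limits of Long-Run Coverage Under Delay

### 4.1 Alternative Form of the Coverage Constraint

Define the slack and the recentered error count by

$$s=B-\tau/2,\qquad X_t=S_t+(\tfrac12-\alpha)\tau .$$

At time $t$, the sets $I_{t+1},\dots,I_{t+\tau}$ have been issued. Let $P_t$ count those equal to $\mathcal Y$, and let $N_t$ count those that are empty. Each of the others can still be hit or missed, in any combination. The largest and smallest possible values of $S_{t+\tau}$ are therefore $X_t+\tau/2-P_t$ and $X_t-\tau/2+N_t$. Every $B$-valid method must satisfy

$$\boxed{P_t\ge X_t-s,\qquad N_t\ge -X_t-s.}\tag{2}$$

In particular, any $\tau$ consecutive sets include at least $\tau-2B$ vacuous ones. When $s>0$, vacuous sets can be avoided only while $|X_t|\le s$.

### 4.2 The Optimal Excess Loss

**Main result:** Put $w=\sigma\sqrt{\tau\log r}$. Appendix A proves the following.

**Theorem 1.** *Assume (A1)–(A3), $1\le B\le K\tau$ and $r\to\infty$.*

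*(a) If $s\le K\sqrt{L\tau}$, then, with constants depending only on $\alpha$ and $K$,*
$$\Pi(B)\asymp\Big(1-\frac{2B}{\tau}\Big)_++r^{-1/2}.$$

*(b) If $s\ge0$ and $s/w\to\theta\in[0,1]$, then*
$$\Pi(B)=r^{-(1+\theta^2)/2+o(1)}.$$

*(c) If $s/w\to\theta\in(1,\infty]$, then*
$$\Pi(B)=(1+o(1))\,\frac{\pi^2\kappa\,\sigma^4}{4\big(B-\tau/2-\sigma\sqrt{\tau\log r}\big)^2}.$$

Every sequence of admissible problems has a subsequence in one of these cases. For guarantees proportional to the delay, as in (1), the theorem reads as follows.

| Guarantee $B=b\tau$, $b$ fixed | Smallest excess loss |
|---|---|
| $0<b<1/2$ | $\asymp1$ |
| $b=1/2$ | $\asymp r^{-1/2}$ |
| $b>1/2$ | $\sim\pi^2\kappa\,(\sigma^2/L)^2\,(2b-1)^{-2}\,r^{-2}$ |

Informally, the budget $B$ is spent in three parts. The first $\tau/2$ covers the worst case of the pending outcomes. The next $w$ absorbs their random fluctuation: with a margin of $x\sigma\sqrt\tau$, constraint (2) forces vacuous sets at a rate of roughly $r^{-1/2}e^{-x^2/2}$. This rate drops to the cost of steering, roughly $1/r$, at $x=\sqrt{\log r}$. Only the remainder $s-w$ is left for the error count to move in.

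### 4.3 A Method That Attains the Bounds

Write $u_t=u(I_t)$ and $\xi_t=\mathrm{err}_t-m(I_t)$, and define

$$Z_t=X_t+\sum_{i=1}^\tau u_{t+i},\qquad \zeta_t=\sum_{i=1}^\tau\xi_{t+i}.$$

The quantity $Z_t$ is known at time $t$ and serves as a forecast of $X_{t+\tau}$. For every method,

$$X_{t+\tau}=Z_t+\zeta_t,\qquad Z_t-Z_{t-1}=\xi_t+u_{t+\tau}.\tag{3}$$

**Feedback function:** For $M\ge1$, let $\psi_M$ solve

$$\psi'=(1+\psi^2)\min\{1,\,2-|\psi|/M\},\qquad \psi(0)=0.$$

This function is odd and increasing, is bounded by $2M$, and equals $\tan$ on $[-\arctan M,\arctan M]$. For $\omega>0$, put

$$\mu=\sigma^2\omega,\qquad h(z)=\mu\,\psi_M(\omega z).$$

Then

$$-4M^2\mu^2\le\sigma^2h'(z)-h(z)^2\le\mu^2,\tag{4}$$

with equality on the right whenever $|\omega z|\le\arctan M$.

**Safeguard:** Round $B$ down so that $2B$ is an integer. This affects none of the claims in Theorem 1. When $I_T$ is to be chosen, let $p$ and $q$ be the smallest and largest values of $S_{T-1}$ that are still possible.

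- If $q+1-\alpha\ge B$, issue $\mathcal Y$. We call this a *full override*.
- If $p-\alpha<-B$, issue $\emptyset$. We call this an *empty override*.
- Otherwise, issue the proposed set.

**Algorithm 1.** The inputs are $H\in[\sqrt{L\tau},K\tau]$ and a fixed $\epsilon\in(0,1)$. Set

$$M=\log^7r,\qquad \omega=\frac{\pi}{2(1-\epsilon)H},\qquad \eta=\frac{\min\{\alpha,1-\alpha\}}3,$$

and write $[x]_a$ for $x$ clipped to $[-a,a]$. Propose $I^*$ to the safeguard for the first $\tau$ targets, and set $W_0=0$ and $Q_0=Z_0$. At each time $t\ge1$:

1. Propose $I\big(\alpha-h(W_{t-1})-[Q_{t-1}]_\eta\big)$ to the safeguard, which returns $I_{t+\tau}$.
2. Set $W_t=[\,W_{t-1}-h(W_{t-1})+\xi_t\,]_H$ and $Q_t=Z_t-W_t$.

For large $r$ we have $|h|\le\eta$, so the proposed level lies in $(0,1)$. The variable $W_t$ steers against the noise. The variable $Q_t$ records the displacement caused by overrides and clipping, which is then repaid at rate $\eta$. Validity comes from the safeguard alone, so it holds even if $F$, $\sigma^2$ or $L$ is misspecified.

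### 4.4 Comparison with Delayed ACI

Consider $\tau$-DACI and the single-sequence recursion used as a baseline by Wang and Hyndman (2024):

$$\alpha_{t+\tau}=\alpha_t+\gamma(\alpha-\mathrm{err}_t),\qquad\qquad \alpha_{t+\tau}=\alpha_{t+\tau-1}+\gamma(\alpha-\mathrm{err}_t).$$

Start both from $\alpha_1=\dots=\alpha_\tau=\alpha$ and give them exact quantiles. That is, a level $a\in(0,1)$ produces a member of $\mathcal I$ with miscoverage $a$, a level $a\le0$ produces $\mathcal Y$, and a level $a\ge1$ produces $\emptyset$.

**Proposition 2.** *Assume (A1)–(A3) and $B\le K\tau$. There is $c_0=c_0(\alpha,K)>0$ such that, for large $r$ and every $\gamma>0$ that makes the recursion $B$-valid, $\tau$-DACI has $\mathcal E\ge c_0$ and the single-sequence recursion has $\mathcal E\ge c_0/r$.*

At $B=b\tau$ with fixed $b>1/2$, the two recursions therefore miss the optimum by factors of order at least $r^2$ and $r$, respectively, however $\gamma$ is tuned.

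## 5 Conclusion

Under (A1)–(A3), the constant in (1) can be lowered to $\tau/2$ with an excess loss that vanishes as $r\to\infty$. No smaller multiple of $\tau$ has this property.

The results also qualify the reading of $r\gg1$ as a regime in which memory no longer matters. The predictive value of past residuals is then $O(e^{-r})$, but their dependence still determines the cost of the guarantee. At the same $\tau$ and $B=b\tau$ with $b>1/2$, the price on AR(1) residuals is of order $L^2$ times the price on i.i.d. residuals with the same marginal law.

We have not determined the constant in Theorem 1(a), the price at bounded $r$, or the effect of estimating $F$, $\sigma^2$ and $L$. The tuning of Algorithm 1 is chosen for the asymptotic proof and has not been tested at finite horizons.

## Appendix A: Proofs for the Price of Coverage Under Delayed Feedback

### A.1 Conventions

Throughout, $r$ is large. Constants $C$ depend only on $\alpha$, $K$ and fixed auxiliary parameters such as $\epsilon$. A quantity is *negligible*, written $\varrho$, if it is $O(r^{-j})$ for every $j$, uniformly over methods and times. Put

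$$g=\lceil L\log^2r\rceil,\qquad n=\lceil Lr^{1/8}\rceil,\qquad R=\lceil Lr^3\rceil .$$

Then $\beta(g)$ is negligible and $g\ll n\ll\sqrt{L\tau}$.

For uniformly bounded variables $G_t$, let $\langle G_t\rangle$ be the limit of $T^{-1}\sum_{t\le T}\mathbb EG_t$ along a nonprincipal ultrafilter. This average is linear, monotone and shift invariant, and it ignores finitely many terms. Our estimates do not depend on the ultrafilter, so they bound both the lower and the upper limit.

Write $c_t=c(I_t)$, $d_t=d(I_t)$ and $\xi_t^*=\mathbf 1\{Y_t\notin I^*\}-\alpha$. The set $I_t$ is $\mathcal F_{t-\tau}$-measurable. Replacing $Y_t$ by an independent copy therefore gives, for $1\le k\le\tau$ and bounded $\mathcal F_{t-k}$-measurable $G$,

$$|\mathbb E[G\xi_t]|\le2\|G\|_\infty\beta(k),\qquad \mathbb E|\xi_t-\xi_t^*|\le2\,\mathbb Ed_t+\varrho .\tag{5}$$

In the same way, the expected excess loss at time $t$ is within $\varrho$ of $\mathbb Ec_t$. All the rates we claim are at least of order $r^{-2}$, so it suffices to estimate $\langle c_t\rangle$. We also use

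$$\langle d_t\rangle\le\sqrt{K\langle c_t\rangle},\qquad \operatorname{Var}\Big(\sum_{i=1}^n\xi_i^*\Big)=n\sigma^2+O(L^2),\tag{6}$$

which follow from (A3) and (A1), respectively.

### A.2 Fluctuations of the Pending Errors

Let $D_t=\tau^{-1}\sum_{i=1}^\tau d_{t+i}$, which is $\mathcal F_t$-measurable.

**Lemma 3.** *The following hold for every method.*

*(i) $\mathbb E\max_{t\le i\le t+\tau}|\zeta_i|\le C\sqrt{L\tau}$.*

*(ii) For each $\epsilon\in(0,1)$ there are $\delta>0$ and $x_0\ge1$ with the following property. For $x\in[x_0,\log r]$, either sign, and any $A\in\mathcal F_t$ contained in $\{D_t\le\delta\}$,*
$$\mathbb P(A)\,e^{-(1+\epsilon)x^2/2}-\varrho\ \le\ \mathbb P\big(A,\ \pm\zeta_t>x\sigma\sqrt\tau\big)\ \le\ e^{-(1-\epsilon)x^2/2}+\varrho .$$

*(iii) For $t>2R$, let $\mathcal G_t$ be the event that $|\sum_{i\in J}\xi_i|\le\sqrt{|J|L}\,\log^3r$ for every integer interval $J\subseteq(t-2R,t]$. Then $\mathbb P(\mathcal G_t^c)$ is negligible.*

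We use Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2). Let $\Sigma$ be a sum of independent centered variables bounded by $b$, and let $v$ be its standard deviation. For each $\epsilon>0$ there are $x_1,\delta_1>0$ such that $x\ge x_1$ and $xb/v\le\delta_1$ imply
$$e^{-(1+\epsilon)x^2/2}\le\mathbb P(\Sigma>xv)\le e^{-(1-\epsilon)x^2/2}.$$

**Step 1: Blocking.** Cut $(t,t+\tau]$ into alternating short and long blocks of lengths $g$ and $n$, starting with a short one. Set aside the first block and the incomplete last one, which contain at most $2n$ terms in total.

By repeated use of the definition of $\beta$, the joint law of $\mathcal F_t$ and the data in the long blocks is within $r\beta(g)=\varrho$ of the product law. The same holds for the short blocks. All sets in the window are $\mathcal F_t$-measurable. Under either product law, the block sums of $\xi$ are therefore independent, centered and bounded by $n$, conditionally on $\mathcal F_t$.

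**Step 2: Variances.** With the sets held fixed, covariances at lag $k$ are at most $Ce^{-k/L}$ in absolute value. The long blocks thus have total variance at most $CL\tau$, and the short blocks at most $CL\tau g/n$.

The differences $\tilde\xi_i=\xi_i-\xi_i^*$ satisfy
$$|\operatorname{Cov}(\tilde\xi_i,\tilde\xi_j)|\le C\min\{d_i,e^{-|i-j|/L}\}\le C\sqrt{d_i}\,e^{-|i-j|/(2L)} .$$
Their long-block sums have total variance at most $CL\tau\sqrt{D_t}$. By (6), (A2) and the triangle inequality, the sum $\Sigma$ of $\xi$ over the long blocks has conditional standard deviation
$$v=\sigma\sqrt\tau\,\big(1+o(1)+O(D_t^{1/4})\big).$$

**Step 3: Parts (i) and (ii).** Let $\nu_t=\max_{k\le\tau}|\sum_{i=1}^k\xi_{t+i}|$. Doob's inequality for each family of blocks gives $\mathbb E\nu_t\le C\sqrt{L\tau}+Cn+\tau\varrho$. Since $|\zeta_i|\le2\nu_t+\nu_{t+\tau}$ for $t\le i\le t+\tau$, part (i) follows.

Bernstein's inequality for the short blocks shows that $|\zeta_t-\Sigma|\le\sigma\sqrt\tau$ outside an event of negligible probability. Apply Kolmogorov's bounds conditionally to $\pm\Sigma$, with $\epsilon/2$ in place of $\epsilon$, at the thresholds $(x+1)\sigma\sqrt\tau$ and $(x-1)\sigma\sqrt\tau$. They apply because $n\log r/\sqrt{L\tau}\to0$. Taking $\delta$ small and $x_0$ large gives (ii).

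**Step 4: Part (iii).** Put $\xi_i'=\xi_i-\mathbb E[\xi_i\mid\mathcal F_{i-g}]$. By (5) and Markov's inequality, the sum of $|\xi_i-\xi'_i|$ over $(t-2R,t]$ is at most $L$, except with negligible probability.

Along each residue class modulo $g$, the $\xi'_i$ are martingale differences bounded by 2. If $|J|=k$ is a multiple of $g$, the Hölder and Hoeffding inequalities give $\mathbb E\exp(\vartheta\sum_J\xi_i')\le\exp(2\vartheta^2gk)$ for real $\vartheta$. Hence
$$\mathbb P\Big(\Big|\sum_J\xi_i'\Big|>\sqrt{gk}\log r\Big)\le2e^{-(\log r)^2/8}.$$

Take a union bound over the $O(r^6)$ intervals whose endpoints are multiples of $g$. Any other interval of length $k\ge g$ differs from such a subinterval by at most $2g$ terms. For $k<g$, use $k\le\sqrt{gk}$. In all cases $|\sum_J\xi_i|\le4\sqrt{gk}\log r\le\sqrt{kL}\log^3r$. ∎

### A.3 A Drift Identity

**Lemma 4.** *Let $h$ be as in Section 4.3, with $r^{-2}\le\mu\le r^{-1/2}$ and $1\le M\le\log^7r$. Let $(W_t)$ be any bounded adapted process with $|W_t-W_{t-1}|\le2$, and put $v_t=W_t-W_{t-1}-\xi_t$. If $\langle|v_t|\rangle+\langle d_t\rangle\le r^{-1/4}$, then*
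$$2\langle h(W_{t-1})v_t\rangle+\sigma^2\langle h'(W_t)\rangle=o(\mu^2).$$

**Step 1: Expansion over a block.** The differential equation for $\psi_M$ bounds $|h|$, $|h'|$ and the Lipschitz constant of $h'$ by, respectively,
$$b_0=2M\mu,\qquad b_1=CM^2\mu^2/L,\qquad b_2=CM^3\mu^3/L^2 .$$
Let $\chi_t$, $\chi_t^*$ and $U_t$ be the sums of $\xi_i$, $\xi_i^*$ and $v_i$ over $(t,t+n]$. Put $\Delta_t=W_{t+n}-W_t=\chi_t+U_t$. For an antiderivative $V$ of $h$ we have $\langle V(W_{t+n})-V(W_t)\rangle=0$. Taylor's formula gives
$$0=\langle h(W_t)\chi_t\rangle+\langle h(W_t)U_t\rangle+\tfrac12\langle h'(W_t)\Delta_t^2\rangle+O(b_2n^3).\tag{7}$$

**Step 2: First-order terms.** Write $h(W_t)$ as $h(W_{t-g})$ plus an $\mathcal F_t$-measurable remainder bounded by $2gb_1$. Applying (5) to both parts, and using $\sum_k\beta(k)\le KL$, gives
$$|\langle h(W_t)\chi_t\rangle|\le C\big(b_0n\beta(g)+b_1gL\big).$$
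Since $|h(W_t)-h(W_{t+i-1})|\le2nb_1$ for $1\le i\le n$,
$$\langle h(W_t)U_t\rangle=n\langle h(W_{t-1})v_t\rangle+O(b_1n^2r^{-1/4}).$$

**Step 3: Second-order term.** By (5),
$$\langle|\Delta_t^2-\chi_t^{*2}|\rangle\le3n\langle|\Delta_t-\chi_t^*|\rangle\le Cn^2r^{-1/4}.$$
Replace $h'(W_t)$ by $h'(W_{t-g})$, decouple it from $\chi_t^*$, and use (6). The result is
$$\langle h'(W_t)\Delta_t^2\rangle=n\sigma^2\langle h'(W_t)\rangle+O\big(b_1n^2r^{-1/4}+b_2gn^2+b_1n^2\beta(g)+b_1L^2\big).$$

**Step 4: Collecting the errors.** Divide (7) by $n\mu^2$. The errors total at most
$$C\big(M^2g/n+M^2r^{-1/8}+M^3\mu r^{1/4}\big)+\varrho,$$
which tends to zero. ∎

### A.4 Lower Bounds in Theorem 1

Fix a $B$-valid method and $\epsilon\in(0,1)$.

**Step 1: Vacuous sets.** A vacuous set has $d\ge\min\{\alpha,1-\alpha\}$, and hence $c\ge1/C$. Such sets have frequency $\langle P_t+N_t\rangle/\tau$. By (2),
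$$C\langle c_t\rangle\ge\max\Big\{1-\frac{2B}\tau,\ \frac{\langle(|X_t|-s)_+\rangle}\tau\Big\}.\tag{8}$$
This gives the first term in (a). For the remaining lower bounds we may assume $\langle c_t\rangle\le r^{-1/2}$. Then $\langle D_t\rangle\to0$ by (6).

**Step 2: The count cannot be steered precisely.** Let $y\in\mathbb R$, $z\ge0$ and $x\in[x_0,\log r]$. Split the event $\{|Z_t-y|\ge z,\ D_t\le\delta\}$ according to the sign of $Z_t-y$, and apply Lemma 3(ii) with that sign. By (3),
$$\big\langle\mathbf 1\{|X_t-y|>z+x\sigma\sqrt\tau\}\big\rangle\ge\Big(\big\langle\mathbf 1\{|Z_t-y|\ge z\}\big\rangle-o(1)\Big)e^{-(1+\epsilon)x^2/2}-\varrho .\tag{9}$$
Take $y=0$ and $x=\max\{x_0,\ 1+(s-z)/(\sigma\sqrt\tau)\}$. On the event on the left, $|X_t|-s\ge\sigma\sqrt\tau$. Provided $x\le\log r$, (8) gives
$$C\langle c_t\rangle\ge r^{-1/2}\Big(\big\langle\mathbf 1\{|Z_t|\ge z\}\big\rangle-o(1)\Big)e^{-(1+\epsilon)x^2/2}-\varrho .\tag{10}$$

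**Step 3: Cases (a) and (b).** Take $z=0$ in (10). In case (a), with $\epsilon=1/2$, the value $x$ is bounded, so $\langle c_t\rangle\ge r^{-1/2}/C$. In case (b), $x=(\theta+o(1))\sqrt{\log r}$. Since $\epsilon$ is arbitrary, $\langle c_t\rangle\ge r^{-(1+\theta^2)/2-o(1)}$.

**Step 4: Confinement in case (c).** The claimed value is $O(1/(r\log r))$, so we may assume $\langle c_t\rangle\le1/r$. Take $z=s-(1-\epsilon)w$, which gives $x=1+(1-\epsilon)\sqrt{\log r}$. Because $(1+\epsilon)(1-\epsilon)^2<1-\epsilon$, the exponential in (10) is at least $r^{-(1-\epsilon)/2}$. Therefore
$$\big\langle\mathbf 1\{|Z_t|\ge z\}\big\rangle\le o(1)+Cr^{-\epsilon/2}\to0 .\tag{11}$$

**Step 5: The cost of confinement.** Put $\kappa'=\kappa/(1+\epsilon)$. For $I\in\mathcal I$ and $|y|\le\epsilon^2/(2K^6)$,
$$c(I)\ge\kappa'\big(-2y\,u(I)-y^2\big).\tag{12}$$
Indeed, if $d\le\epsilon/K^2$, then (A3) gives $Kd^3\le\epsilon c$, so $c\ge\kappa'u^2\ge\kappa'(-2yu-y^2)$. Otherwise $c\ge\epsilon^2/K^5\ge2K|y|$.

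Fix $M$ and take $\omega=(\arctan M)/z$. Then $r^{-2}\le\mu\le r^{-1/2}$. By (3) and (6), Lemma 4 applies to $(Z_t)$, with $v_t=u_{t+\tau}$. Use (12) with $I=I_{t+\tau}$ and $y=h(Z_{t-1})$, followed by Lemma 4, (4) and (11):
$$\langle c_t\rangle\ge\kappa'\big\langle\sigma^2h'(Z_t)-h(Z_t)^2\big\rangle-o(\mu^2)=(1-o(1))\,\frac{\kappa'\sigma^4(\arctan M)^2}{z^2}.$$
Finally, $z/(s-w)\to1+\epsilon/(\theta-1)$. Letting $M\to\infty$ and $\epsilon\to0$ proves the lower bound in (c). ∎

### A.5 Upper Bounds in Theorem 1

We analyze Algorithm 1.

**Step 1: Validity.** We show by induction that, once $I_T$ is issued, all possible values of $S_T$ lie in $[-B,B)$. Observing an outcome can only shrink the range of possible values, so $-B\le p\le q<B$. Both $q-p$ and $2B$ are integers, so $q-p\le2B-1$.

The two override conditions together would give $q-p>2B-1$, so at most one holds. A full override yields the range $[p-\alpha,q-\alpha]$, and an empty override yields $[p+1-\alpha,q+1-\alpha]$. Without an override, the range lies in $[p-\alpha,q+1-\alpha]$. In each case it lies in $[-B,B)$.

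It follows that $|Q_t|\le C_0\tau$ for a constant $C_0=C_0(K)$.

**Step 2: Counting overrides.** Call $t$ a *clipping time* if the clip in the update of $W_t$ is active. For $t\ge\tau$, define
$$y_t=\big(|\zeta_{t-\tau}|+H+1-s\big)_++\tau\,\mathbf 1\{t\text{ is a clipping time}\},$$
and put $\bar y_t=\max_{t-\tau<i\le t}y_i$.

After a full override at time $t$, the largest possible $S_{t+\tau}$ is at least $B-1$. By Section 4.1, $P_t\le X_t-s+1$. Since $X_t=W_{t-\tau}+Q_{t-\tau}+\zeta_{t-\tau}$, we obtain $P_t\le y_t+Q_{t-\tau}$. Likewise, an empty override gives $N_t\le y_t-Q_{t-\tau}$.

Let $J$ be a block of at most $\tau$ consecutive times. At the last override of a given kind in $J$, all earlier ones in $J$ are still pending. Hence
$$\begin{aligned}\#\{\text{full overrides in }J\}&\le\max_{i\in J}(y_i+Q_{i-\tau})_+,\\ \#\{\text{empty overrides in }J\}&\le\max_{i\in J}(y_i-Q_{i-\tau})_+ .\end{aligned}\tag{13}$$

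**Step 3: Overrides do not sustain themselves.** Except at clipping times, $Q_t-Q_{t-1}=u_{t+\tau}+h(W_{t-1})$. There are three kinds of such steps:

- a full override lowers $Q$ by an amount in $[\eta,1-\eta]$;
- an empty override raises $Q$ by an amount in $[\eta,1-\eta]$;
- any other step moves $Q$ toward zero by $\min\{\eta,|Q_{t-1}|\}$.

Fix an integer $k_0\ge2C_0/\eta+3$ and let $\hat y_t=\max_{t-k_0\tau\le i\le t}y_i$. We claim that, for $t\ge(k_0+1)\tau$,
$$|Q_t|\le(1-\eta)\max_{t-k_0\tau\le i<t}|Q_i|+C\hat y_t .\tag{14}$$
If $\hat y_t>\eta\tau/4$, this follows from $|Q_t|\le C_0\tau$. Otherwise there is no clipping time in the range. We treat $Q_t<0$, since the case $Q_t>0$ is symmetric.

Let $(t_1,t]$ be the longest stretch of length at most $(k_0-1)\tau$ on which $Q<0$. Cut it from the left into blocks of length $\tau$. In every block after the first, $Q_{i-\tau}<0$, so (13) allows at most $\hat y_t\le\eta\tau/4$ full overrides. Every other step in such a block raises $Q$ by at least $\eta$. Each complete block after the first therefore raises $Q$ by at least $\eta\tau/2$.

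Since $Q\ge-C_0\tau$, the stretch cannot have the maximal length $(k_0-1)\tau$. Thus $Q_{t_1}\ge0$. Only full overrides increase the negative part of $Q$, each by at most $1-\eta$. Counting them with (13) gives
$$|Q_t|\le(1-\eta)\Big(\max_{t_1-\tau<i\le t_1}|Q_i|+k_0\hat y_t\Big),$$
which proves (14).

**Step 4: Frequency of irregular times.** Iterating (14) gives, for each fixed $j$ and all large $t$,
$$|Q_t|\le C\sum_{k=0}^{j-1}(1-\eta)^k\max_{t-(k+1)k_0\tau\le i\le t}y_i+(1-\eta)^jC_0\tau .$$
Take the maximum over $\tau$ consecutive values of $t$, and bound the $k$th maximum of $y$ by a sum of $O(k+1)$ shifts of $\bar y$. Averaging and letting $j\to\infty$ yields
$$\Big\langle\max_{t-\tau<i\le t}|Q_i|\Big\rangle\le C\langle\bar y_t\rangle.$$
By (13) and the definition of $y_t$, overrides and clipping times together have frequency at most $C\langle\bar y_t\rangle/\tau$.

Call $t$ *irregular* if it is an override time or a clipping time, or if $Q_{t-1}\ne0$. The bounded quantity $\lceil|Q|/\eta\rceil$ rises by at most $C$ at times of the first two kinds, and falls by one at every other irregular time. The frequency $f$ of irregular times therefore satisfies
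$$f\le C\langle\bar y_t\rangle/\tau .\tag{15}$$
At regular times, $I_{t+\tau}=I(\alpha-h(W_{t-1}))$. By (A3),
$$\langle c_t\rangle\le(\kappa+o(1))\langle h(W_t)^2\rangle+Kf .\tag{16}$$

**Step 5: Clipping is rare.** We show that on $\mathcal G_t$ there is no clipping time in $(t-\tau,t]$. For $z\ge(1-\epsilon)H$ we have $h(z)\ge M\mu\ge ML/(KH)$. Over $k$ consecutive steps that each start above $(1-\epsilon)H$, the unclipped increments of $W$ therefore sum to at most
$$\sqrt{kL}\,\log^3r-\frac{kML}{KH}.$$
This is at most $KH\log^6r/(4M)=o(H)$ for every $k$. It is negative for $k=R$, because $H\le K\tau$.

Suppose the upper clip is active at time $i$. Take the largest $k\le R$ such that $W_{i-k},\dots,W_{i-1}$ all exceed $(1-\epsilon)H$. Clipping during these steps only lowers $W$, so $W_{i-k}$ plus the sum of the increments exceeds $H$. If $k<R$, this contradicts $W_{i-k}\le(1-\epsilon)H+2$. If $k=R$, it contradicts $W_{i-k}\le H$. The lower clip is symmetric.

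**Step 6: Two bounds on $f$.** By (15), Step 5 and Lemma 3(i) and (iii),
$$f\le C\Big(\frac{(H-s)_+}\tau+r^{-1/2}\Big).\tag{17}$$
We next show that, for fixed $\theta'>0$,
$$s-H\ge\theta'w\quad\Longrightarrow\quad f\le r^{-(1+\theta'^2)/2+o(1)}.\tag{18}$$

On $\mathcal G_t$ we have $\bar y_t\le\sqrt{L\tau}\log^3r$. Moreover, $\bar y_t=0$ unless $|\zeta_i|>\theta'w-1$ for some $i\in(t-2\tau,t-\tau]$. Cover this window by $O(\log^6r)$ grid points at fixed offsets from $t$, spaced at most $\tau/\log^6r$ apart. On $\mathcal G_t$, each $\zeta_i$ is within $2\sqrt{L\tau}$ of the value at a grid point. Thus $\bar y_t>0$ requires
$$|\zeta_i|>(\theta'\sqrt{\log r}-C)\,\sigma\sqrt\tau$$
at some grid point.

Apply Lemma 3(ii) at the grid points, with an arbitrary $\epsilon'\in(0,1)$ and the corresponding $\delta$. Sets issued at regular times have $d\le C\|h\|_\infty\le\delta/2$, by (A3). Markov's inequality then gives $\langle\mathbf 1\{D_t>\delta\}\rangle\le2f/\delta$. By (15),
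$$f\le Cr^{-1/2}\log^9r\,\Big(r^{-(1-\epsilon')\theta'^2/2+o(1)}+f/\delta\Big)+\varrho .$$
The coefficient of $f$ on the right tends to zero, and $\epsilon'$ is arbitrary. This proves (18).

**Step 7: Cases (a) and (b).** Take $H=\sqrt{L\tau}$ and $\epsilon=1/2$. Then $h^2\le Cr^{-1}\log^{14}r$. Equations (16) and (17) give (a), and also (b) when $\theta=0$. For $\theta\in(0,1]$, use (18) with any $\theta'<\theta$.

**Step 8: Case (c).** Take $H=(1-\epsilon)(s-w)$, so that
$$\mu=\frac{\pi\sigma^2}{2(1-\epsilon)^2(s-w)},\qquad s-H=w+\epsilon(s-w).$$
If $\theta<\infty$, then $\mu^2\asymp1/(r\log r)$ and (18) applies with some $\theta'>1$. If $\theta=\infty$, then $\mu^2\ge r^{-2}/C$ and (18) applies with $\theta'=2$. In both cases $f=o(\mu^2)$.

We have $\langle d_t\rangle\le CM\mu+f$. Also $v_t=-h(W_{t-1})$ except at clipping times, which have negligible frequency. Lemma 4 therefore applies to $(W_t)$, and gives $2\langle h(W_t)^2\rangle=\sigma^2\langle h'(W_t)\rangle+o(\mu^2)$. By (4),
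$$\langle h(W_t)^2\rangle=\big\langle\sigma^2h'(W_t)-h(W_t)^2\big\rangle+o(\mu^2)\le(1+o(1))\mu^2 .$$
Substituting in (16) and letting $\epsilon\to0$ completes the proof of Theorem 1. ∎

### A.6 Proof of Proposition 2

**Step 1: Validity bounds the step size.** Supply covered outcomes for as long as the issued sets are nonempty. Under $\tau$-DACI, every phase accumulates $\lceil(1-\alpha)/(\gamma\alpha)\rceil$ covers before the first empty set. Hence $B\ge\tau(1-\alpha)/\gamma$, and so $\gamma\ge(1-\alpha)/K$.

The single-sequence recursion has $\alpha_{t+\tau}=\alpha-\gamma S_t$. It issues no empty set until $S_t\le-(1-\alpha)/\gamma$. Hence $\gamma\ge(1-\alpha)/(K\tau)$.

**Step 2: $\tau$-DACI.** Levels outside $(0,1)$ are pushed back by the next update, so $|\alpha_t-\alpha|\le1+\gamma$. Square the recursion for $\alpha_t-\alpha$ and average. Since $\langle\mathrm{err}_t\rangle=\alpha$,
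$$2\big\langle(\alpha_t-\alpha)(u_t+\xi_t)\big\rangle=\gamma\alpha(1-\alpha).$$
By (5), the term containing $\xi_t$ is at most $(1+\gamma)\varrho$. Also $(\alpha_t-\alpha)u_t\le(1+\gamma)u_t^2/\min\{\alpha,1-\alpha\}$. Therefore
$$K\langle c_t\rangle\ge\langle u_t^2\rangle\ge\frac{\gamma}{C(1+\gamma)}-\varrho,$$
which is bounded away from zero by Step 1.

**Step 3: The single-sequence recursion.** We may assume $\langle c_t\rangle\le1/r$. Apply (9) with $y=(\frac12-\alpha)\tau$, $z=0$ and $x=x_0$. It shows that $|S_t|>\sigma\sqrt\tau$ with frequency at least $1/C$. At those times,
$$|u_{t+\tau}|\ge\min\{\gamma\sigma\sqrt\tau,\ \alpha,\ 1-\alpha\}\ge r^{-1/2}/C.$$
Thus $\langle c_t\rangle\ge1/(Cr)$. ∎

## Appendix B: Verification of the Assumptions

### B.1 Losses

**Squared coverage error:** Equal-tailed intervals are nested, so $d=|u|$ and $c=u^2$. Assumption (A3) holds with $\kappa=1$.

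**Interval score:** For an interval with endpoints $y_-\le y_+$, open or closed at either end, the loss is
$$\ell(I,y)=y_+-y_-+\tfrac2\alpha(y_--y)_++\tfrac2\alpha(y-y_+)_+ .$$
An empty set is issued as an open interval with $y_-=y_+$ and is scored at that location. Let $I^*$ be the equal-tailed interval, and let $F'_-$ and $F'_+$ be the densities at its endpoints.

Put $p=F(y_-)-\alpha/2$ and $q=1-\alpha/2-F(y_+)$, so that $u=p+q$. The expected score has derivative $2p/\alpha$ in $y_-$ and $-2q/\alpha$ in $y_+$. Integrating gives
$$c\ge\frac{p^2+q^2}{\alpha\sup F'},\qquad c=\frac1\alpha\Big(\frac{p^2}{F'_-}+\frac{q^2}{F'_+}\Big)+O(|p|^3+|q|^3).$$
If $I$ meets $I^*$, then $d=|p|+|q|$. Otherwise $d\ge1-\alpha$. In all cases $d\le|p|+|q|\le2d/(1-\alpha)$. The Cauchy–Schwarz inequality now gives the lower bounds in (A3), with
$$\kappa=\frac1{\alpha(F'_-+F'_+)}.$$
For $|a-\alpha|\le\min\{\alpha,1-\alpha\}/2$, define $I(a)$ by $(p,q)=(a-\alpha)(F'_-,F'_+)/(F'_-+F'_+)$, which is the equality case. For other $a\in(0,1)$, use equal-tailed intervals. The upper bound in (A3) follows, using boundedness of the loss away from $\alpha$.

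### B.2 Residual Processes

**Independent residuals:** Here $\beta(k)=0$ and $\sigma^2=\alpha(1-\alpha)$.

**AR(1):** The $\chi^2$ divergence of the law of $(Y_0,Y_k)$ from the product law is $\varphi^{2k}/(1-\varphi^{2k})$. The Markov property then gives $\beta(k)\le2\varphi^k$.

Let $z$ be the $1-\alpha/2$ normal quantile and $\phi$ the normal density. Let $a_j$ be the orthonormal Hermite coefficients of $\mathbf 1\{|y|>z\}$. The odd coefficients vanish, and $a_2=\sqrt2\,z\phi(z)$. By Mehler's formula,
$$\sigma^2=\sum_{j\ge1}a_{2j}^2\coth(j/L)\ge2z^2\phi(z)^2L .$$
A strictly increasing transform changes neither $\beta$ nor the oracle errors. In particular, this gives bounded examples for the interval score.

**Markov switching:** Fix the emission laws and the stationary probabilities $\pi_0,\pi_1>0$. Let $\lambda_2=e^{-1/L}$ be the second eigenvalue of the chain, so that $\beta(k)\le\lambda_2^k$. Let $m_j$ be the miscoverage of $I^*$ in regime $j$. The oracle errors have lag-$k$ covariance $\pi_0\pi_1(m_1-m_0)^2\lambda_2^k$ for $k\ge1$ (El Halabi and Brandt, 2026, Appendix B.2). For $L\ge1$,
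$$\sigma^2=\alpha(1-\alpha)+\frac{2\pi_0\pi_1(m_1-m_0)^2}{e^{1/L}-1}\ge\pi_0\pi_1(m_1-m_0)^2L .$$
The condition $m_0\ne m_1$ holds under Gaussian variance switching. It fails under symmetric mean switching, for which (A2) does not hold uniformly in $L$.
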